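# Data Selection for High-Dimensional Kernel Methods under Covariate Shift: The Exact Limit of Memory-Bounded Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the test risk of high-dimensional kernel regression under covariate shift can be lowered by choosing which points to label. A learner labels $n\asymp d$ points from a Gaussian pool of size $M$, with $\log d\ll\log M\ll d^{1/4}$, and is tested on an arbitrary bounded distribution. We find the asymptotically exact Bayes risk of the best algorithm that uses $M^{o(1)}$ memory and $M^{o(1)}$ passes over the pool. It is the value of a control problem for the outlier eigenvalues of a data-dependent covariance matrix. One pass of importance sampling attains it, provided the weight function is recomputed from the points already selected. The matching lower bound needs no hardness assumption. In an explicit example, every fixed weight function is strictly worse and exhaustive search is strictly better.

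## 1 Introduction

Under covariate shift, training inputs follow a law $p$ and test inputs follow a different law $q$. The classical remedy is importance weighting (Shimodaira, 2000). Chen, Liu, Suzuki and Cevher (2024) studied it for kernel ridge regression (KRR) when the sample size $n$ is proportional to the dimension $d$:
$$\overline f=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\overline w(x_i)\,(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2. \tag{1}$$
They bounded the bias and variance from above, and interpreted the weights as a data-dependent regularization. They also proposed treating re-weighting as a first step toward active selection of important points. An exact analysis was left open, because classical random matrix theory does not cover covariance matrices that have been reshaped by their own data.

Selection makes this difficulty much worse. Every choice may depend on all earlier ones, and an algorithm may scan the pool many times and revise its choices. Its main constraint is that the pool is too large to hold and search jointly. We therefore ask:

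> *What is the smallest test risk that such an algorithm can reach, and which algorithm reaches it?*

We answer both parts exactly.

### 1.1 Contributions

- We show that the high-dimensional kernel expansion holds for all $n$-subsets of the pool at once, so it applies to any selection rule (Lemma 4.1).
- We compute the optimal risk of memory-bounded selection (Theorem 4.2). The lower bound allows unlimited computation, label-adaptive choices and any estimator, including (1) with any weights. The optimal rule makes one pass and favors the directions in which the selected data currently lack information.
- We compute the optimal risk of fixed importance sampling (Proposition 4.3). For a low-rank target, the first-order gains of fixed weights and adaptive weights, and a gain available to exhaustive search, are in the ratio
$$1\ :\ \frac1\chi\log\frac1{1-\chi}\ :\ \frac1{\sqrt{1-\chi}},$$
where $\chi\in(0,1)$ tends to $1$ at the interpolation threshold (Theorem 4.4).

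### 1.2 Related works

**High-dimensional kernel regression.** El Karoui (2010) linearized kernel matrices, Liang and Rakhlin (2020) applied this to regression, and Chen et al. (2024) extended it to shifted test points. These results concern independent samples. The quadratic term in our uniform version is a restricted isometry estimate of the kind studied by Fengler and Jung (2019).

**Covariate shift and data selection.** Ma et al. (2023) and Gogolashvili et al. (2023) give rates for weighted KRR. Canatar et al. (2021) optimize an i.i.d. training law through a replica formula. Sorscher et al. (2022) and Kolossov et al. (2024) obtain exact asymptotics when a constant fraction of the pool is kept by a fixed score.

Experimental design does allow coordinated choices. Rounding a convex relaxation is nearly optimal when $n\gg d$ (Wang et al., 2017; Allen-Zhu et al., 2021); see Yang et al. (2026) for recent work. These guarantees are not sharp when $n\asymp d$. We know of no earlier exact limit for memory-bounded selection.

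**Random matrix theory.** Péché (2026) treats the bulk and outliers of covariance matrices in which each weight is a function of its own sample. Here the sampling law also depends on the other selected samples, and the number of outliers grows. We build on the equation of Marchenko and Pastur (1967) and the secular-equation approach to outliers (Benaych-Georges and Nadakuditi, 2011). Steering eigenvalues by successive choices is an idea of Batson et al. (2012).

**Limits of algorithms.** Our lower bound uses the density-restoring partition of Göös et al. (2017), a relative of presampling (Unruh, 2007). The comparison with exhaustive search uses the planting argument of Achlioptas and Coja-Oghlan (2008), in the form given by Mossel et al. (2022). A similar gap between a per-step and a total entropy budget occurs in the random energy model of Addario-Berry and Maillard (2020).

**Notations.** Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm. A scalar added to a matrix is a multiple of $I$. The constant $C$ depends only on the assumptions, and $C_\varepsilon$ also on $\varepsilon$. "W.h.p." means with probability tending to one as $d\to\infty$.

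**Organization.** Sections 2 and 3 give the setting and assumptions, Section 4 the results, and Section 5 the conclusion. Proofs are in Appendix A.

## 2 Problem Settings

**Data generation process.** The pool $x_1,\dots,x_M$ is i.i.d. from $p$. The target $f_\rho$ is a centered Gaussian process with covariance $K(x,x')=h(\langle x,x'\rangle/d)$. The label of $x_i$ is $f_\rho(x_i)$ plus $N(0,\sigma^2)$ noise. The pool, target and noise variables are independent. The learner knows $p,q,K,\sigma$, obtains $n$ labels, and returns $\widehat f$. Its risk is $\mathbb E\|\widehat f-f_\rho\|_q^2$.

### 2.1 Selection rules

**Definition 1.** A *rule with $P$ passes and $s$ bits* reads the pool in order $P$ times while keeping a state in $\{0,1\}^s$.

- The new state is any measurable function of the old state, the current point, its position, the pass number and an unlimited random seed.
- The rule may request and use the label of the current point.
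- The final state determines $n$ indices, which include all requested labels.

The rule is *memory-bounded* if $\log(Ps)=o(\log M)$.

In our regime this includes every method with $\mathrm{poly}(d)$ bits and $\mathrm{poly}(d)$ passes. Examples are leverage-score sampling, greedy variance reduction, and exchange algorithms with polynomially many swaps. The estimator applied after selection is unrestricted.

### 2.2 Regression on the selected data

Let $X\in\mathbb R^{n\times d}$ hold the selected points. Adaptive selection does not change the likelihood, so the posterior of $f_\rho$ is the usual Gaussian one. The best estimator is therefore (1) with $\overline w=1$ and $\lambda=\sigma^2/n$. Its risk is $\mathbb E\,\mathsf R(X)$, where
$$\mathsf R(X)=\mathbb E_{x\sim q}\left[K(x,x)-K(x,X)(K(X,X)+\sigma^2)^{-1}K(X,x)\right].$$

## 3 Assumptions

**Assumption 3.1 (Kernel).** The function $h(u)=\sum_kh_ku^k$ is fixed and entire, with $h_k\ge0$ and $h_1>0$. The noise level $\sigma>0$ is fixed.

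**Assumption 3.2 (Distributions).** We have $p=N(0,\Sigma_p)$ with $C^{-1}\preceq\Sigma_p\preceq C$. The law $q$ is supported on $\{\|x\|^2\le Cd\}$, and $\Sigma_q=\mathbb E_q\,xx^\top$.

**Remark:** Polynomial and exponential kernels are covered. The ratio $dq/dp$ need not exist, and $\|\Sigma_q\|$ may be of order $d$.

**Assumption 3.3 (Sizes).** We have $C^{-1}\le n/d\le C$. The quantity $\ell=\log M$ satisfies $\ell/\log d\to\infty$ and $\ell=o(d^{1/4})$.

**Summary of notations.** Let $h_{\ge2}(u)=h(u)-h_0-h_1u$, and set
$$\gamma_p=h_{\ge2}(\operatorname{Tr}\Sigma_p/d),\qquad \gamma_q=\mathbb E_q\,h_{\ge2}(\|x\|^2/d),\qquad \sigma_*^2=\sigma^2+\gamma_p,\qquad \lambda_*=\sigma_*^2d/h_1 .$$
We whiten the data by $z=\Sigma_p^{-1/2}x$ and $Z=X\Sigma_p^{-1/2}$, and put
$$A=\Sigma_p^{-1/2}\Sigma_q\Sigma_p^{-1/2},\qquad B=\lambda_*\Sigma_p^{-1},\qquad \mathsf V(Z)=\operatorname{Tr}A(B+Z^\top Z)^{-1}.$$
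Thus $\operatorname{Tr}A\le Cn$ and $n/C\preceq B\preceq Cn$. Finally, $\varphi(c)=\frac12(c-1-\log c)$ is the Kullback–Leibler divergence of $N(0,c)$ from $N(0,1)$.

## 4 Main results

Assumptions 3.1–3.3 are in force throughout.

### 4.1 Uniform expansion of high dimensional kernels

Let $w_x=X(X^\top X+\lambda_*)^{-1}x$. Call a sequence of designs *balanced* if $\|X\|^2=O(n)$ and $\mathbb E_q(\mathbf 1^\top w_x)^2=o(n)$.

**Lemma 4.1.** W.h.p., uniformly over all $n$-subsets of the pool,
$$\mathsf R(X)\ge\gamma_q+\sigma_*^2\,\mathsf V(Z)-o(1).$$
For balanced subsets, equality holds up to $o(1)$.

No selection removes the term $\gamma_q$. The task is to minimize $\mathsf V$.

### 4.2 A control problem for the outliers

For $t\in[0,n]$ and $\kappa\ge0$, let $g_t(\kappa)$ be the positive solution of
$$g=\operatorname{Tr}\Big(B+\kappa+\frac t{1+g}\Big)^{-1}. \tag{2}$$
A *control* is an integrable function $c:[0,n]\to[1,\infty)$. Solve
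$$\dot\kappa(t)=-\frac{c(t)}{1+g_t(\kappa(t))},\qquad\kappa(n)=0, \tag{3}$$
and set $\mathcal J[c]=\kappa(0)$. For $c\equiv1$, $g$ is constant along the solution, so $\kappa_0:=\mathcal J[1]=n/(1+g_n(0))$. Define
$$\mathsf V_{\rm ad}=\inf\Big\{\operatorname{Tr}A(B+\Lambda)^{-1}:\ \Lambda=\Lambda^\top\text{ has eigenvalues }(\mathcal J[c_j])_{j\le d},\ \ \sum_{j=1}^d\varphi(c_j(t))\le\ell\ \text{ for all }t\Big\}. \tag{4}$$

Here is the meaning of (4). To obtain $B+Z^\top Z\succeq Y$ for a low-rank matrix $Y$, we must raise the negative eigenvalues of $B-Y+\sum_{i\le t}z_iz_i^\top$ to zero. Samples with variance $c$ along the current eigenvector raise an eigenvalue $-\kappa$ at the speed in (3). Each such sample costs $\varphi(c)$ nats, and the pool supplies $\ell$ nats per label.

### 4.3 The exact risk of memory-bounded selection

**Theorem 4.2.**

(i) Every memory-bounded rule, followed by any estimator, satisfies
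$$\mathbb E\|\widehat f-f_\rho\|_q^2\ \ge\ \gamma_q+\sigma_*^2\,\mathsf V_{\rm ad}-o(1).$$

(ii) A rule with one pass and $O(d^2\log d)$ bits, followed by unweighted KRR, has risk $\gamma_q+\sigma_*^2\,\mathsf V_{\rm ad}+o(1)$.

**The rule.** Fix a small $\varepsilon$ with $1/\varepsilon$ an integer. Before seeing the pool, choose a pair $((c_j),\Lambda)$ within $C\varepsilon$ of the infimum (4), such that
$$c_j\le\varepsilon^{-2},\qquad \sum_j\varphi(c_j(t))\le(1-\varepsilon)\ell,\qquad \mathcal J[c_1]\ge\mathcal J[c_2]\ge\cdots. \tag{5}$$
Let $\kappa_j^*$ solve (3) for $c_j$. Let $E$ hold the top $r=\lceil\ell/\varepsilon^3\rceil$ eigenvectors of $A$, and put
$$Y=E\big(E^\top(B+\Lambda)^{-1}E\big)^{-1}E^\top .$$
Collect the points in blocks of about $\sqrt n$. At the start of a block, with $z_1,\dots,z_t$ selected:

1. Compute eigenvectors $\theta_1,\dots,\theta_r$ for the $r$ smallest eigenvalues of $B-Y+\sum_{i\le t}z_iz_i^\top$, starting from the smallest.
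2. Match $\theta_j$ to the $j$-th largest of $\kappa_1^*(t),\dots,\kappa_r^*(t)$. Let $\bar c_j$ be the average of the matched control over the block.
3. Until the block is full, accept each arriving $z$ with probability $\min\{1,\overline w_t(z)/M^{1-\varepsilon/2}\}$, where
$$\overline w_t(z)=\prod_{j\le r}\bar c_j^{-1/2}\exp\Big(\tfrac12(1-\bar c_j^{-1})\langle\theta_j,z\rangle^2\Big).$$

**Remark:** We make three comments.

*1)* Given the pair in (5), the rule takes $O(Mdr)+\mathrm{poly}(d)$ arithmetic operations. When $\Sigma_p=I$, finding the pair is a convex program (Appendix A.7).

*2)* The theorem holds along every admissible sequence, so it also covers large polynomial pools. For each $\varepsilon$ there is a $k$ such that the errors are at most $\varepsilon$ whenever $d\ge k$, $d^k\le M\le e^{d^{1/5}}$ and $Ps\le M^{1/k}$.

*3)* If $\|\Sigma_q\|=o(d/\ell)$, no subset improves on random sampling by more than $o(1)$, by Lemma A.2(c). Selection matters when a constant share of $\operatorname{Tr}\Sigma_q$ lies in $O(\log M)$ directions.

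### 4.4 Fixed re-weighting and exhaustive search

Keeping points independently according to a fixed weight function produces i.i.d. draws from a tilted law $\overline q$.

**Proposition 4.3.** Among all laws with $d\overline q/dp\le M$, the smallest risk from $n$ i.i.d. draws is $\gamma_q+\sigma_*^2\mathsf V_{\rm fix}+o(1)$, where
$$\mathsf V_{\rm fix}=\inf\{\operatorname{Tr}A(B+\kappa_0\Gamma)^{-1}:\ \Gamma\succ0,\ \operatorname{Tr}\varphi(\Gamma)\le\ell\}.$$

**Theorem 4.4 (Three distinct limits).** Let $\Sigma_p=I$, and let $\Sigma_q$ be $d/m$ times a projection of rank $m$. Suppose $n/d$ converges and $\ell/m\to\varrho\in(0,\infty)$. Define $c>1$ by $\varphi(c)=\ell/m$, and put $v_0=\lambda_*+\kappa_0$ and $\chi=\lim nd/(v_0+d)^2\in(0,1)$.

(i) We have $\mathsf V_{\rm fix}=d/(\lambda_*+c\kappa_0)$ and $\mathsf V_{\rm ad}=d/v_*$, where
$$\int_{v_0}^{v_*}\Big(1+\frac dv\Big)^{\frac c{c-1}}dv=(c-1)\,n\Big(1+\frac d{v_0}\Big)^{\frac1{c-1}}.$$
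The limit of $\mathsf V_{\rm fix}-\mathsf V_{\rm ad}$ is positive.

(ii) Write a risk as $\gamma_q+\sigma_*^2d/(v_0+\kappa_0G)$, and call $G$ the gain. As $d\to\infty$ and then $\varrho\to0$, the optimal gains of fixed, memory-bounded and unrestricted selection satisfy
$$\frac{G_{\rm fix}}{2\sqrt\varrho}\to1,\qquad\frac{G_{\rm ad}}{2\sqrt\varrho}\to\frac1\chi\log\frac1{1-\chi},\qquad\liminf\frac{G_{\rm all}}{2\sqrt\varrho}\ge\frac1{\sqrt{1-\chi}}.$$

**Remark:** The three constants are strictly increasing. If $n=d$ and $\lambda_*/d\to0$, then $\chi\to1$ and both ratios diverge. So the pool contains subsets that beat $\mathsf V_{\rm ad}$, and no memory-bounded algorithm can find them.

## 5 Conclusion

Importance weights computed from the selected data are optimal among all memory-bounded selection algorithms, and (4) gives their exact risk. Fixed weights can fall short of this value, and unrestricted memory can improve on it.

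The results have limitations. The source is Gaussian and well conditioned, the distributions are known, and the risk is averaged over the target function. For general $\Sigma_p$ we do not claim that the offline problem (4) can be solved efficiently. The optimal risk with memory $M^a$, $0<a<1$, remains open.

## A Proofs

We use Gaussian concentration, nets and the Hanson–Wright inequality (Vershynin, 2018). The last says that, for standard Gaussian $\xi$, with probability at least $1-2e^{-u}$,
$$|\xi^\top Q\xi-\operatorname{Tr}Q|\le C(\sqrt u\,\|Q\|_F+u\|Q\|).$$
We also use the inequalities of Weyl, Ky Fan and Lidskii (Bhatia, 1997). Lidskii's inequality says that $(\lambda_j(D)-\lambda_j(D-T))_j$ is majorized by the spectrum of $T$. Finally, for $Q,T\succ0$, Schur complements give
$$Q\succeq ET^{-1}E^\top\iff E^\top Q^{-1}E\preceq T. \tag{6}$$

Put $b=\lceil\sqrt n\rceil$. All blocks have between $b$ and $3b$ rows. For fixed $\varepsilon$ and $r=\lceil\ell/\varepsilon^3\rceil$, we have $b\ell=o(n)$ and $r^2\log n=o(b\ell)$.

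### A.1 Proof of Lemma 4.1

W.h.p. the following hold for all $i\ne j$ in the pool and all $n$-subsets $X$:

- $\|x_i\|^2$ and $x_i^\top\Sigma_px_i$ are within $C\sqrt{d\ell}$ of their means;
- $|\langle x_i,x_j\rangle|\le C\sqrt{d\ell}$ and $(\mathbb E_q\langle x,x_i\rangle^4)^{1/4}\le C\sqrt{d\ell}$;
- $\|X\|^2\le Cn\ell$.

Each follows from concentration and a union bound. In particular, the fourth-moment expression is a $C\sqrt d$-Lipschitz function of $z_i$ with mean at most $C\sqrt d$.

Let $K_2$ be the kernel of $h_{\ge2}$, and let $\alpha=h_2\operatorname{Tr}\Sigma_p^2/d^2$. We claim that, uniformly in $X$,
$$\mathbb E_q\|K_2(X,x)\|^2=o(1),\qquad\|K_2(X,X)-\gamma_pI-\alpha\mathbf 1\mathbf 1^\top\|=o(1). \tag{7}$$
The first quantity is at most $Cn\ell^2/d^2$. In the second, the diagonal is $o(1)$, and off-diagonal terms of degree at least three contribute at most $Cn(\ell/d)^{3/2}$.

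For degree two, put $D_i=x_ix_i^\top-\Sigma_p$. Then $\langle x_i,x_j\rangle^2=\operatorname{Tr}\Sigma_p^2+\langle D_i,D_j\rangle+O(\sqrt{d\ell})$. It remains to bound the matrix $\Delta_{ij}=1_{i\ne j}\langle D_i,D_j\rangle/d^2$, whose entries are $O(\ell/d)$.

A unit vector $a$ has at most $\sqrt d$ entries larger than $d^{-1/4}$ in absolute value. The corresponding rows of $\Delta$ have Frobenius norm $O(\ell d^{-1/4})=o(1)$. So we may assume $\|a\|\le1$ and $\|a\|_\infty\le d^{-1/4}$.

The form $d^2a^\top\Delta a$ is four times the average, over $T\subset[n]$, of $\sum_{i\in T}a_i\langle D_i,Q\rangle$, where $Q=\sum_{j\notin T}a_jD_j$. Conditionally on $Q$, outside probability $2e^{-5n\ell}$, this sum is at most
$$C\big(\sqrt{n\ell}\,\|Q\|_F+n\ell d^{-1/4}\|Q\|\big)$$
in absolute value. Take a union bound over subsets, over $T$, and over a $1/n$-net of vectors $a$. The events above give $\|Q\|_F\le Cd\sqrt\ell$ and $\|Q\|\le Cd^{-1/4}n\ell$. The bound is therefore $O(d^{3/2}\ell^2)=o(d^2)$, which proves (7).

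By (7), the predictor $w^\top y$ has mean squared error at $x$ equal to
$$h_0(1-\mathbf 1^\top w)^2+\alpha(\mathbf 1^\top w)^2+\frac{h_1}d\|x-X^\top w\|^2+(\sigma_*^2+o(1))\|w\|^2+K_2(x,x)-2w^\top K_2(X,x).$$
The risk $\mathsf R(X)$ is the $q$-average of the minimum over $w$. For any $\eta>0$, the last term is at most $\eta\|w\|^2+\|K_2(X,x)\|^2/\eta$ in absolute value. Moreover,
$$\min_w\Big\{\frac{h_1}d\|x-X^\top w\|^2+\sigma_*^2\|w\|^2\Big\}=\sigma_*^2\,x^\top(X^\top X+\lambda_*)^{-1}x=O(1),$$
with minimizer $w_x$. Dropping the first two terms of the error gives the lower bound.

For a balanced design, take $w=w_x+(1-\mathbf 1^\top w_x)\mathbf 1/n$. Then $\mathbf 1^\top w=1$ and $\mathbb E_q\|w-w_x\|^2=o(1)$. Since $\|X\|^2=O(d)$ and $\alpha=o(1)$, equality follows. ∎

We always have $0\le\mathsf R\le C$, so bounds that hold w.h.p. also hold in expectation.

### A.2 Preliminary estimates and proof of Proposition 4.3

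Set $g_t(\kappa)=g_t(0)$ for $\kappa<0$, and define
$$\Psi_t(\kappa)=\int_0^\kappa(1+g_t(u))\,du .$$

**Lemma A.1.**

(a) Equation (2) has a unique positive solution. It is at most $C$, and it is $(C/n)$-Lipschitz in $(t,\kappa)$.

(b) The functional $\mathcal J$ is monotone, and $\mathcal J[c]\asymp\int c$. It changes by a factor $1+O(\delta)$ if $c$ is *shrunk* to $1+(1-\delta)(c-1)$, or *averaged* over each of $1/\delta$ equal intervals.

(c) For $\Lambda,\Lambda'\succ0$, $|\operatorname{Tr}A(B+\Lambda)^{-1}-\operatorname{Tr}A(B+\Lambda')^{-1}|\le Cn\|\Lambda^{-1}-\Lambda'^{-1}\|$.

*Proof.* (a) Rewrite (2) as $g/(1+g)=\operatorname{Tr}[(1+g)(B+\kappa)+t]^{-1}$. The left side increases in $g$ and the right side decreases. So the root is unique, and a bounded solution up to $o(1)$ is within $o(1)$ of it. Also $g\le\operatorname{Tr}B^{-1}\le C$.

Let $y=\kappa+t/(1+g)$ and $g_2=\operatorname{Tr}(B+y)^{-2}$, so that $g_2\le C/n$ and $yg_2\le g$. Differentiation gives
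$$\partial_\kappa g=-\frac{g_2}{1-tg_2/(1+g)^2},\qquad\partial_tg=\frac{\partial_\kappa g}{1+g}.$$
The first denominator is at least $1/(1+g)$.

(b) The first two claims follow from ODE comparison and (a). By the formula for $\partial_tg$, the function $\psi(t)=\Psi_t(\kappa(t))$ solves
$$\dot\psi=-c+F_t(\psi),\qquad F_t(\Psi_t(\kappa))=\log\frac{1+g_t(\kappa)}{1+g_t(0)}, \tag{8}$$
and $F_t$ is $(C/n)$-Lipschitz. For two controls, put $e(t)=\int_t^n(c-\tilde c)$. Gronwall's inequality gives
$$|\mathcal J[c]-\mathcal J[\tilde c]|\le|e(0)|+\frac Cn\int_0^n|e| .$$
For both operations the right side is $O(\delta\int c)$.

(c) Use $(B+\Lambda)^{-1}=B^{-1}-B^{-1}(B^{-1}+\Lambda^{-1})^{-1}B^{-1}$. ∎

By convexity of $\varphi$, averaging preserves the constraint in (4), and shrinking multiplies $\sum_j\varphi(c_j)$ by at most $1-\delta$.

**Lemma A.2.** For $Z$ with $t\le n$ rows and $\kappa\ge0$, let $\mathcal G=(B+\kappa+Z^\top Z)^{-1}$.

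(a) Let the rows be i.i.d., with density at most $M$ relative to $N(0,I)$ and second moment $\Gamma$. Then $\operatorname{Tr}\varphi(\Gamma)\le\ell$ and, uniformly,
$$\Big\|\mathbb E\mathcal G-\Big(B+\kappa+\frac{t\,\Gamma}{1+g_t(\kappa)}\Big)^{-1}\Big\|=o(1/n).$$

(b) W.h.p., $\operatorname{Tr}\mathcal G=g_t(\kappa)+o(1)$ uniformly over $t$, $\kappa$ and all $t$-subsets of the pool.

(c) Let $A'\succeq0$ be deterministic, with $\operatorname{Tr}A'\le Cn$ and $\|A'\|\le Cn/r'$. W.h.p., every $n$-subset satisfies
$$|\operatorname{Tr}A'(B+Z^\top Z)^{-1}-\operatorname{Tr}A'(B+\kappa_0)^{-1}|\le C\sqrt{\ell/r'}+o(1).$$

*Proof.* The gradient of $\operatorname{Tr}A'\mathcal G$ in $Z$ is $-2Z\mathcal GA'\mathcal G$, with Frobenius norm at most $Cn^{-3/2}\|A'\|_F$. So for standard Gaussian $Z$ and any symmetric $A'$, outside probability $2e^{-2n\ell}$,
$$|\operatorname{Tr}A'\mathcal G-\mathbb E\operatorname{Tr}A'\mathcal G|\le C\sqrt\ell\,\|A'\|_F/n. \tag{9}$$

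(a) Gaussians maximize entropy for a given second moment. Hence $\operatorname{Tr}\varphi(\Gamma)$ is at most the divergence of the row law from $N(0,I)$, which is at most $\ell$. In particular, $\|\Gamma\|\le C\ell$.

Let $\mathcal G_1$ omit the first row $z$, and let $\bar g$ be the mean of $\operatorname{Tr}\mathcal G_1$ for standard Gaussian rows. By (9), Hanson–Wright and the density bound, $|z^\top\mathcal G_1z-\bar g|\le C\sqrt{\ell/n}$ outside probability $O(e^{-\ell})=n^{-\omega(1)}$. The Sherman–Morrison formula gives
$$I=(B+\kappa)\,\mathbb E\mathcal G+t\,\mathbb E\frac{zz^\top\mathcal G_1}{1+z^\top\mathcal G_1z},\qquad\|\mathbb E(\mathcal G_1-\mathcal G)\|\le C\ell/n^2 .$$
By Cauchy–Schwarz, replacing the denominator with $1+\bar g$ costs $O(\ell\sqrt{\ell/n})=o(1)$ in norm. This proves the claim with $\bar g$ in place of $g_t(\kappa)$. Taking the trace for standard Gaussian rows shows that $\bar g$ solves (2) up to $o(1)$.

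(b), (c) Combine (a) and (9) with a union bound over subsets. In (b), monotonicity reduces the supremum over $\kappa$ to a finite grid for each accuracy. In (c), use $\|A'\|_F^2\le Cn^2/r'$. ∎

**Lemma A.3.** Let $I\preceq\Gamma\preceq\varepsilon^{-2}$ and $\operatorname{Tr}\varphi(\Gamma)\le(1-\varepsilon)\ell$. Let $w$ be the density of $N(0,\Gamma)$ relative to $N(0,I)$.

(a) Accepting with probability $\min\{1,w/M^{1-\varepsilon/2}\}$ has acceptance rate at least $\frac12M^{-1+\varepsilon/2}$. The accepted point is within $n^{-\omega(1)}$ of $N(0,\Gamma)$ in total variation.

(b) Suppose each row of $Z$ is conditionally $N(0,\Gamma)$, for such a $\Gamma$ depending only on the outer products of earlier rows. Then the design is balanced w.h.p.

*Proof.* (a) Under $N(0,\Gamma)$,
$$\log w=\operatorname{Tr}\varphi(\Gamma)+\tfrac12\sum_j(\lambda_j(\Gamma)-1)(\xi_j^2-1)$$
with $\xi$ standard Gaussian, and $\|\Gamma-I\|_F^2\le C_\varepsilon\ell$. So $w>M^{1-\varepsilon/2}$ has probability at most $2e^{-\ell/C_\varepsilon}$.

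(b) For a unit vector $u$, $\|Zu\|^2$ is dominated by $\varepsilon^{-2}$ times a chi-square variable with $n$ degrees of freedom. A net gives $\|Z\|^2\le C_\varepsilon n$. The law of $Z$ is invariant under row sign changes, so $\mathbb E(\mathbf 1^\top w_x)^2=\mathbb E\|w_x\|^2=O(1)$. ∎

*Proof of Proposition 4.3.* By rejection sampling, the $n$ draws can be embedded w.h.p. in a pool of size $M^2$. So Lemma 4.1 applies, and Lemma A.2(a) gives the lower bound.

Conversely, clip the eigenvalues of a feasible $\Gamma$ to $[1,1/\varepsilon]$, and shrink $\Gamma-I$ by the factor $1-\varepsilon$. By monotonicity and Lemma A.1(c), the objective rises by at most $C\varepsilon$. The accepted law in Lemma A.3 has density at most $M$ and second moment $\Gamma+o(1)$. Apply Lemmas A.2(a), A.3(b) and 4.1. ∎

### A.3 Motion of the outliers

Let $Y\succeq0$ have rank at most $r$. Let $Z_<$ have $t$ rows, and put $H=B-Y+Z_<^\top Z_<$. Write the $r$ smallest eigenvalues of $H$ as $-\kappa_1\le\dots\le-\kappa_r$, and call the $\kappa_j$ the *deficits*. Let $\Theta$ hold their eigenvectors and $\Theta_\perp$ the others. By interlacing, $H_\perp=\Theta_\perp^\top H\Theta_\perp\succeq n/C$.

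For a new block $Z$, put $U=Z\Theta$ and $W=Z\Theta_\perp$. Fix a small $\eta>0$. Call the block *typical* if
$$\sup_{\kappa\ge0}\big\|W(H_\perp+\kappa)^{-1}W^\top-\operatorname{Tr}(H_\perp+\kappa)^{-1}\,I\big\|\le\eta .$$
If $W$ is standard Gaussian, then
$$\mathbb P(\text{not typical})\le e^{-\eta^2n/C}. \tag{10}$$
Indeed, by monotonicity it suffices to check $O(1/\eta)$ values of $\kappa$. For each, use Hanson–Wright and a net of size $9^{3b}$.

The next lemma says that, in the coordinate $\Psi_t$, the deficits move like the eigenvalues of an $r\times r$ matrix.

**Lemma A.4.** Suppose $Z_<$ satisfies Lemma A.2(b), the block is typical, and $\|U\|^2=o(n)$. Let $\kappa_j'$ be the deficits of $H+Z^\top Z$, and let $D=\operatorname{diag}(\Psi_t(\kappa_j))$. Then
$$\lambda_j\big(D-(1+C\eta)U^\top U\big)_+\ \le\ \Psi_t(\kappa_j')_+\ \le\ \lambda_j\big(D-(1-C\eta)U^\top U\big)_+ .$$

*Proof.* Let $b'$ be the block size, and let $\mathrm n_\pm$ count positive and negative eigenvalues. For invertible symmetric $T$, the two Schur complements of $\begin{pmatrix}T&Z^\top\\Z&-I\end{pmatrix}$ give
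$$\mathrm n_-(T+Z^\top Z)=\mathrm n_-(T)-b'+\mathrm n_+(I+ZT^{-1}Z^\top).$$
Fix $\kappa>0$ different from all $\kappa_j$, and let $k=\#\{j:\kappa_j>\kappa\}$. Apply the identity to the pairs $(H+\kappa,\,Z)$ and $(\Psi_t(\kappa)-D,\,\sqrt a\,U)$, where $a>0$. We obtain
$$\#\{j:\kappa_j'>\kappa\}=k-b'+\mathrm n_+(Q),\qquad\#\{j:\lambda_j(D-aU^\top U)>\Psi_t(\kappa)\}=k-b'+\mathrm n_+(Q_a),$$
where
$$Q=I+W(H_\perp+\kappa)^{-1}W^\top+U\operatorname{diag}\Big(\frac1{\kappa-\kappa_j}\Big)U^\top,$$
$$Q_a=\frac{\Psi_t'(\kappa)}aI+U\operatorname{diag}\Big(\frac{\Psi_t'(\kappa)}{\Psi_t(\kappa)-\Psi_t(\kappa_j)}\Big)U^\top .$$

Interlacing and Lemma A.2(b) give $\operatorname{Tr}(H_\perp+\kappa)^{-1}=g_t(\kappa)+o(1)$. Since $\Psi_t'=1+g_t$ is at least one and $(C/n)$-Lipschitz, the two diagonal matrices differ by $O(1/n)$. Hence $\|Q-Q_1\|\le\eta+o(1)$, and
$$Q_{1+C\eta}\preceq Q\preceq Q_{1-C\eta}.$$
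Comparing the counts for all such $\kappa$ proves the lemma. ∎

### A.4 Proof of Theorem 4.2(ii)

**A pair satisfying (5) exists.** Start from an $\varepsilon$-optimal pair, and keep the eigenvectors of $\Lambda$ fixed. Shrink each control with $\int c_j>n/\varepsilon$ until its integral is $n/\varepsilon$. Then average and shrink all controls with $\delta=\varepsilon$. By Lemma A.1, each step changes $\Lambda^{-1}$ by $O(\varepsilon/n)$ and the objective by $O(\varepsilon)$. After reordering, (5) holds.

**Sampling.** By Lemma A.3, the rule reads $o(M)$ points w.h.p. If the pool runs out, it returns an arbitrary set. Up to total variation $o(1)$, each block has conditionally independent rows from
$$N\big(0,\ I+\Theta(\operatorname{diag}(\bar c_j)-I)\Theta^\top\big).$$
Hence w.h.p. the design is balanced, and every block is typical. Since $r=o(b)$, w.h.p. every block, of size $b_k$, also satisfies $\|U^\top U-b_k\operatorname{diag}(\bar c_j)\|\le\eta b_k$.

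**Tracking.** Let $t_k$ be the block boundaries, and let $\kappa^*_{(j)}(t)$ be the $j$-th largest reference value. Put
$$e_k=\max_{j\le r}\Big(\Psi_{t_k}(\kappa_j(t_k))-\Psi_{t_k}(\kappa^*_{(j)}(t_k))\Big)_+ .$$
By (6), $B-Y\succeq-\Lambda$, so $e_0=0$.

In the coordinate $\Psi_{t_k}$, equation (3) shows that the reference curve matched to $\theta_j$ falls by $b_k\bar c_j(1+O(b/n))$ during the block. Lemma A.4 and Weyl's inequality therefore give
$$\Psi_{t_k}(\kappa_j(t_{k+1}))\le\Psi_{t_k}(\kappa^*_{(j)}(t_{k+1}))+e_k+C_\varepsilon\eta b_k .$$
Passing to $\Psi_{t_{k+1}}$ multiplies differences by $1+O(b_k/n)$. Thus
$$e_{k+1}\le(1+Cb_k/n)(e_k+C_\varepsilon\eta b_k).$$
All reference curves end at zero, so the final deficits are at most $C_\varepsilon\eta n$. For small $\eta$, this gives $(1+C\varepsilon)(B+Z^\top Z)\succeq Y$.

**The risk.** Split $A=A_1+A_2$, where $A_1$ is its part on the range of $E$. Then $\|A_2\|\le Cn/r$. By (6),
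$$\operatorname{Tr}A_1(B+Z^\top Z)^{-1}\le\operatorname{Tr}A_1(B+\Lambda)^{-1}+C\varepsilon .$$

By Jensen's inequality, at most $\ell/\varphi(1+\varepsilon)\le C\varepsilon r$ controls have $\int(c_j-1)>\varepsilon n$. The others have $\mathcal J[c_j]=\kappa_0+O(\varepsilon n)$, by the Gronwall bound in Lemma A.1. So $(B+\kappa_0)^{-1}-(B+\Lambda)^{-1}$ is a matrix of rank at most $C\varepsilon r$ and norm at most $C/n$, plus a matrix of norm at most $C\varepsilon/n$. Together with Lemma A.2(c), this gives
$$\operatorname{Tr}A_2(B+Z^\top Z)^{-1}\le\operatorname{Tr}A_2(B+\Lambda)^{-1}+C\varepsilon .$$
Hence $\mathsf V(Z)\le\mathsf V_{\rm ad}+C\varepsilon$ w.h.p. Apply Lemma 4.1, and let $\varepsilon\to0$ slowly. The reverse inequality is part (i).

**Memory.** Store the selected indices, and the selected points rounded symmetrically to precision $n^{-10}$. This takes $O(d^2\log d)$ bits, since w.h.p. all coordinates are at most $n$. Define $H$ from the rounded points. Each update then changes by $o(1)$ in norm, which the recursion absorbs. ∎

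### A.5 Memory-bounded rules are almost sequential

A *cost* is a measurable function $\mathsf C(Z_<,Z)$ such that $\mathbb E_Z\,e^{\mathsf C(Z_<,Z)}\le1$ for every $Z_<$ and every block size, when $Z$ is standard Gaussian.

**Lemma A.5.** Fix $\eta>0$, a memory-bounded rule, and a family of $e^{o(n\ell)}$ costs. W.h.p. the selected points can be arranged in blocks $Z_1,Z_2,\dots$ of sizes $b_k\in[b,3b]$ such that every cost in the family satisfies
$$\sum_k\big(\mathsf C(Z_{<k},Z_k)-b_k\ell\big)_+\le\eta n\ell .$$

*Proof.* Condition on the seed, on $f_\rho$ and on the noise variables. The rule becomes deterministic, and the pool is still i.i.d. The rule sees $z_i$ only through its *type* $\tau_i$, the list of state transitions that $z_i$ induces in the $P$ passes. Types take finitely many values. Let $\pi$ be their product law.

*Step 1: an observer.* Fix a division of the pool into $J=\lceil n/b\rceil$ consecutive segments. A *round* is one reading of one segment. An observer learns the state at the end of each round, and then exposes some points of that segment.

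For each segment, the observer keeps the set $\mathcal X$ of possible type vectors of the unexposed points. Given the history, the segments are independent. In each, the unexposed points are standard Gaussian conditioned on their types lying in $\mathcal X$. We maintain the following invariant.

> $(\ast)$ At the end of a round, any $k$ unexposed points have conditional joint density at most $e^k$ relative to the standard Gaussian law.

The new state splits $\mathcal X$ into at most $2^s$ parts. Let $\mathcal X_0$ be the observed part. For $l=0,1,\dots$, choose an inclusion-maximal index set $I$ for which some value $a$ satisfies
$$\pi(\tau_I=a\mid\mathcal X_l)\ge e^{|I|}\,\pi(\tau_I=a)>0 .$$
The empty set always qualifies. The observer asks whether $\tau_I=a$. If not, it continues with $\mathcal X_{l+1}=\mathcal X_l\setminus\{\tau_I=a\}$. If so, it exposes the points in $I$ and ends the round.

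The procedure terminates because $\mathcal X_0$ is finite, and maximality of $I$ gives $(\ast)$. Given their types, the exact values of exposed points say nothing more about the other points.

*Step 2: few points are exposed.* The quantity $-\log\pi(\mathcal X)$ starts at zero and is never negative. In a round that ends at step $l$, it increases by at most
$$\log\frac{\pi(\mathcal X)}{\pi(\mathcal X_0)}+\log\frac{\pi(\mathcal X_0)}{\pi(\mathcal X_l)}-|I| .$$
The square root of the first ratio has conditional mean at most $2^{s/2}$. The sets $\mathcal X_l$ are nested, and the last one contains the true types. So $\pi(\mathcal X_l)/\pi(\mathcal X_0)\le u$ has conditional probability at most $u$, and the square root of the second ratio has mean at most $2$.

The total number $N$ of exposed points therefore satisfies $\mathbb Ee^{N/2}\le2^{(s/2+1)JP}$. Outside probability $e^{-n\ell}$,
$$N\le JP(s+2)+2n\ell=e^{o(\ell)}. \tag{11}$$

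The final state identifies the selected indices. Add $J$ more rounds. Each exposes the remaining selected points of one segment and retires that segment. By independence, $(\ast)$ still holds for the segments not yet retired.

*Step 3: a fixed pattern.* A *pattern* specifies $n$ positions in the list of exposed points, their grouping into blocks, and consecutive disjoint ranges of rounds for these blocks. Under (11) there are $e^{o(n\ell)}$ patterns.

Fix a pattern and a cost. If blocks $1,\dots,k$ are exposed in their prescribed ranges, put
$$\xi_k=\big(\mathsf C(Z_{<k},Z_k)-b_k(\ell+1)\big)_+ .$$
Otherwise put $\xi_k=0$.

When the $k$-th range begins, $Z_{<k}$ is known. The block $Z_k$ will be one of at most $M^{b_k}$ tuples of unexposed points in unretired segments. By $(\ast)$, Markov's inequality and a union bound over these tuples,
$$\mathbb P(\xi_k>u\mid\text{history})\le e^{-u}.$$
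The value $\xi_k$ is known when the range ends. Hence $\mathbb E\exp(\frac12\sum_k\xi_k)\le2^n$, and $\sum_k\xi_k\le\eta n\ell/2$ outside probability $2^ne^{-\eta n\ell/4}$.

*Step 4: conclusion.* Take a union bound over patterns, costs, and the at most $M^J=e^{o(n\ell)}$ divisions. For the realized output, choose a division with at most $b$ selected points in each segment. Each round then exposes at most $b$ selected points. So consecutive rounds can be grouped into blocks with sizes in $[b,3b]$, and this is one of the patterns above. Since $\sum_kb_k=n=o(n\ell)$, the lemma follows. ∎

### A.6 Proof of Theorem 4.2(i)

Fix $\varepsilon$, and define $r,E,A_1,A_2$ as before. We choose $\eta$ small after $\varepsilon$, with $\eta^{-1/2}$ an integer.

**A finite family of targets.** By a net argument, there is a deterministic family of $e^{C_\varepsilon r^2}$ matrices $T$ such that, for every design, one of them satisfies
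$$E^\top(B+Z^\top Z)^{-1}E+\frac\varepsilon n\ \preceq\ T\ \preceq\ E^\top(B+Z^\top Z)^{-1}E+\frac{3\varepsilon}n. \tag{12}$$
For this $T$, the matrix $Y=ET^{-1}E^\top$ has $\|Y\|\le n/\varepsilon$. By (6), $B-Y+Z^\top Z\succeq0$.

**The costs.** For each $Y$ in the family and a block of size $b'$, define $U,W$ as in Appendix A.3. Let $L=\operatorname{Tr}\varphi(U^\top U/b')$. For a standard Gaussian block, $S=U^\top U/b'$ has the Wishart density
$$\frac{\det(S)^{-(r+1)/2}\,e^{-b'\operatorname{Tr}\varphi(S)}}{\mathcal Z(b')},\qquad\mathcal Z(u)=(2e/u)^{ur/2}\,\Gamma_r(u/2),$$
where $\Gamma_r$ is the multivariate gamma function. Stirling's formula gives $|\log\mathcal Z(u)|\le Cr^2\log n$ for $2r\le u\le n$. Thus
$$\mathbb Ee^{(1-\eta)b'L}=\mathcal Z(\eta b')/\mathcal Z(b')\le e^{Cr^2\log n}.$$
The matrices $U$ and $W$ are independent, and $b\ell=o(n)$. So by (10), for a suitable $C$,
$$\mathsf C=(1-\eta)b'L+2b'\ell\cdot1\{\text{not typical}\}-Cr^2\log n$$
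is a cost.

Apply Lemma A.5 to these costs, and take the $Y$ given by (12). Call block $k$ *good* if it is typical and $L_k\le3\ell$, and *bad* otherwise. On a bad block, $\mathsf C-b_k\ell\ge b_k(L_k+\ell)/C$. Consequently,
$$\sum_{\rm bad}b_k(L_k+\ell)+\sum_{\rm good}b_k(L_k-\ell)_+\le C\eta n\ell. \tag{13}$$
Since $u\le4\varphi(u)+2$, every block also satisfies $\|U\|_F^2\le b_k(4L_k+2r)$.

**Reading off the controls.** At the block boundaries, let $\kappa_j(t)$ be the positive part of the $j$-th deficit, and interpolate linearly in between. This path is nonincreasing, starts at most at $n/\varepsilon$, and ends at zero. Define
$$c_j(t)=\max\{1,\ -\dot\kappa_j(t)\,(1+g_t(\kappa_j(t)))\},\qquad j\le r .$$
Then $\int c_j\le C_\varepsilon n$, and ODE comparison gives $\mathcal J[c_j]\ge\kappa_j(0)$.

On a good block, $\|U\|^2\le C_\varepsilon b\ell=o(n)$. By Lemma A.4, the fall of $\Psi_{t_k}(\kappa_j)$ is at most
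$$\lambda_j(D)-\lambda_j(D-(1+C\eta)U^\top U).$$
In particular it is $o(n)$, so $g_t(\kappa_j(t))$ varies by $o(1)$ over the block. Apply Lidskii's inequality with the convex, nondecreasing, $\frac12$-Lipschitz function $u\mapsto\varphi(\max\{1,u\})$. Throughout the block,
$$\sum_j\varphi(c_j(t))\le L_k+C\eta\|U\|_F^2/b_k\le L_k+C_\varepsilon\eta\ell .$$

On a bad block, Ky Fan's inequality bounds the total fall of the $\kappa_j$ by $\|U\|_F^2$. So there $\sum_j\varphi(c_j(t))\le C_\varepsilon(L_k+\ell)$. By (13),
$$\int_0^n\Big(\sum_j\varphi(c_j(t))-\ell\Big)_+dt\le C_\varepsilon\eta n\ell .$$

Average the controls with $\delta=\sqrt\eta$, and then shrink them with $\delta=C_\varepsilon\sqrt\eta$. The resulting controls $\tilde c_j$ satisfy the constraint in (4). For small $\eta$, Lemma A.1(b) gives $\mathcal J[\tilde c_j]\ge\kappa_j(0)-\varepsilon n$. Put $\tilde c_j=1$ for $j>r$.

**Conclusion.** Let $\Lambda$ have the eigenvectors of $B-Y$, with $\mathcal J[\tilde c_j]$ assigned to the $j$-th smallest eigenvalue. Then $\Lambda$ is feasible in (4), $\Lambda\succeq\kappa_0$, and $B+\Lambda\succeq Y-\varepsilon n$. By (6) and (12),
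$$\operatorname{Tr}A_1(B+\Lambda)^{-1}\le\operatorname{Tr}A_1(B+Z^\top Z)^{-1}+C\varepsilon .$$
By Lemma A.2(c),
$$\operatorname{Tr}A_2(B+\Lambda)^{-1}\le\operatorname{Tr}A_2(B+\kappa_0)^{-1}\le\operatorname{Tr}A_2(B+Z^\top Z)^{-1}+C\varepsilon .$$
So $\mathsf V(Z)\ge\mathsf V_{\rm ad}-C\varepsilon$ w.h.p. Lemma 4.1 and Section 2.2 finish the proof. ∎

### A.7 Proof of Theorem 4.4

**Convexity.** Here $B=\lambda_*I$. With $u=1/(1+g_t(\kappa))$, equation (2) reads
$$\kappa=\frac{d\,u}{1-u}-\lambda_*-tu .$$
The right side is convex in $u$, and $u$ increases with $\kappa$. So $u$ is concave in $\kappa$. In (8) we have $F_t'=-\partial_\kappa u$, so $F_t$ is convex.

A convex combination $\bar\psi$ of solutions of (8) therefore satisfies $\dot{\bar\psi}\ge-\bar c+F_t(\bar\psi)$, where $\bar c$ is the same combination of the controls. Comparison backward from $t=n$ shows that $\Psi_0(\mathcal J[c])$ is concave in $c$.

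As a function of $\Psi_0(\kappa)$, the quantity $1/(\lambda_*+\kappa)$ has derivative $-1/[(\lambda_*+\kappa)(\lambda_*+\kappa+d)]$. It is thus convex and decreasing. Hence $1/(\lambda_*+\mathcal J[c])$ is convex and nonincreasing in $c$. By the trace rearrangement inequality, $\Lambda$ may be taken to commute with $A$. So (4) is a convex program for every $A$.

**Part (i).** Jensen's inequality now shows that the constant control $c$ on the $m$ target directions is optimal. The same argument gives $\mathsf V_{\rm fix}$.

Along (3), let $v=d/g=\lambda_*+\kappa+t/(1+g)$. Then $v(n)=v_0$, $v(0)=v_*=\lambda_*+\mathcal J[c]$, and
$$\Big(1-\frac{td}{(v+d)^2}\Big)\dot v=-(c-1)\frac v{v+d}. \tag{14}$$
The bracket is bounded away from zero by the proof of Lemma A.1(a), which also gives $\chi<1$. With $a=1/(c-1)$, equation (14) becomes
$$\frac{\mathrm d}{\mathrm dv}\big[t\,(1+d/v)^a\big]=-a\,(1+d/v)^{a+1}.$$
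Integrating gives the stated formula. Since $v(t)>v_0$ for $t<n$,
$$\mathcal J[c]=c\int_0^n\frac{v}{v+d}\,dt>\frac{c\,nv_0}{v_0+d}=c\kappa_0 .$$
After division by $d$, the same strict inequality holds for the limiting parameters.

**Part (ii): the first two gains.** We have $G_{\rm fix}=c-1\sim2\sqrt\varrho$. Linearizing (14) at $v=v_0$ gives
$$v_*-v_0\sim(c-1)\frac{\kappa_0}n\int_0^n\frac{dt}{1-\chi t/n}=(c-1)\,\frac{\kappa_0}\chi\log\frac1{1-\chi}.$$

**Part (ii): unrestricted selection.** Write $Z=[U,W]$, where $U$ holds the $m$ target coordinates. Let $W$ be standard Gaussian, and let $N=(I+WW^\top/\lambda_*)^{-1}$.

The Marchenko–Pastur law gives $\operatorname{Tr}N=\kappa_0+o(n)$ w.h.p. The trace is concave in $\lambda_*$, so this limit may be differentiated. Using $\partial\kappa_0/\partial\lambda_*\to\chi/(1-\chi)$, we obtain
$$\operatorname{Tr}N^2=\operatorname{Tr}N-\lambda_*\partial_{\lambda_*}\operatorname{Tr}N=\frac{\kappa_0^2}{n(1-\chi)}+o(n).$$

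Fix $\varepsilon$, and set $\beta=2(1-\varepsilon)\sqrt{\varrho(1-\chi)}\,n/\kappa_0$ and $\Omega=(I-\beta N)^{-1}$. Given $W$, draw the columns of $U$ independently from $N(0,\Omega)$. For small $\varrho$, w.h.p.,
$$\operatorname{Tr}\varphi(\Omega)=(1+O(\beta))\,\beta^2\operatorname{Tr}N^2/4\le(1-\varepsilon)n\varrho .$$
By rotation invariance, the diagonal entries of $\varphi(\Omega)$ are uniformly within $o(1)$ of their average.

For $T\subset[n]$, consider the log-likelihood ratio of the rows $U_T$, given $W$, against the standard Gaussian law. By Jensen's inequality, its conditional mean is
$$m\operatorname{Tr}\varphi(\Omega_{TT})\le m\sum_{i\in T}\varphi(\Omega)_{ii}\le(1-\varepsilon)|T|\ell+o(n\ell).$$
Since $m\to\infty$, Hanson–Wright shows that w.h.p. all $2^n$ of these log-ratios are within $o(n\ell)$ of their means. Let $\nu$ be the design law conditioned on these events, and let $f$ be its density relative to the standard Gaussian law. Every marginal density then satisfies
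$$f_T\le M^{(1-\varepsilon)|T|+o(n)}.$$

Split the pool into $n$ groups of size $M'=\lfloor M/n\rfloor$. Choose a uniformly random *transversal* $I$, meaning one index per group, and overwrite it with a sample from $\nu$. The modified pool has likelihood ratio $\mathcal L$ equal to the average of $f$ over transversals, so $\mathbb P(\mathcal L\le1/n)\le1/n$. Draw a second transversal $I'$ with probability proportional to $f$. This is a posterior sample, so its rows have law $\nu$.

Transversals that agree with $I$ exactly on $T$ contribute at most $(M')^{-|T|}\sup f_T$ to $\mathbb E\mathcal L$. For every fixed $\delta>0$, it follows that
$$\mathbb P(|I\cap I'|\ge\delta n)\le1/n+n\,2^nM^{-\varepsilon\delta n/2}\to0 .$$
So w.h.p. the original pool contains all but $o(n)$ rows of a sample from $\nu$.

Let $T$ index these rows, and put $N_T=(I+W_TW_T^\top/\lambda_*)^{-1}$. The target block of $(\lambda_*+Z_T^\top Z_T)^{-1}$ is $(\lambda_*+U_T^\top N_TU_T)^{-1}$. For $x$ in the target subspace,
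$$w_x=N_TU_T(\lambda_*+U_T^\top N_TU_T)^{-1}x .$$
When padded with zeros, $N_T$ differs from $N$ by a matrix of rank $o(n)$ and norm at most one. Condition on $W$, and apply Hanson–Wright and Gaussian tail bounds over a net of size $9^m$ and over the $e^{o(n)}$ possible sets $T$. W.h.p., uniformly in $T$,
$$\|U_T^\top N_TU_T-\operatorname{Tr}(N\Omega)I\|=o(n),\qquad\|\mathbf 1^\top N_TU_T\|=o(n).$$

Also $\|Z\|^2=O(n)$, so this subset is balanced. Lemma 4.1 applies with $|T|$ in place of $n$, and further labels cannot increase $\mathsf R$. Finally,
$$\operatorname{Tr}N\Omega\ge\operatorname{Tr}N+\beta\operatorname{Tr}N^2=\kappa_0\Big(1+\frac{2(1-\varepsilon)\sqrt\varrho}{\sqrt{1-\chi}}\Big)+o(n).$$
Since $\varepsilon$ was arbitrary, the bound on $G_{\rm all}$ follows. ∎
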